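# Exponential Multiplier Algorithms with a Fixed Penalty: Convergence without Averaging and the Critical Decay of the Multiplier Floor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Murphy's exponential multiplier algorithm keeps its multipliers above a vanishing floor, and his convergence theorem sends the penalty parameter to infinity. We show that any fixed penalty parameter suffices for convex programs with a Slater point and a nonempty bounded solution set. With $m$ constraints, exact minimization, and a floor proportional to $k^{-\alpha}$, $0<\alpha<1+1/(m+1)$, the unaveraged trial solutions are bounded and all their limit points are optimal. For the classical exponential penalty with such a floor, this holds for all these programs if and only if $\alpha<2$. We also bound the rate of convergence. The exponent in the bound on constraint violation is best possible when $\alpha=1$ and, for the classical penalty, when $1\le\alpha<2$.

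---

Our subject is the nonlinear program (NLP)

$$\underset{x\in E^n}{\text{Minimize}}\ f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

whose optimal value we denote by $f^*$. An exponential multiplier algorithm minimizes

$$f(x)+\frac1r\sum_{i=1}^m\lambda_i\,\psi(rg_i(x)), \tag{2}$$

multiplies each $\lambda_i$ by $\psi'(rg_i(x))$, and repeats. The classical choice, due to Kort and Bertsekas [7], is $\psi(t)=e^t-1$. Murphy [9] uses

$$\psi(t)=\begin{cases}te^t,& t\ge -1,\\ -e^{-1},& t<-1,\end{cases} \tag{3}$$

and confines the multipliers to an interval $[L_k,U_k]$ at iteration $k$. His convergence theorem [9, Theorem 2] concerns continuous problems with a compact feasible region and bounded trial solutions $x_k$. It shows that all limit points are optimal if $r=r_k\to\infty$, $r_kL_k\to\infty$ and $U_k/r_k\to0$. He identifies the requirement $r_k\to\infty$ as the weakness of this result.

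The later theory allows a fixed $r$, but its general primal conclusions concern averages. Tseng and Bertsekas [15] prove for the classical method on convex programs that the multipliers converge and that limit points of weighted averages of the $x_k$ are optimal. Polyak and Teboulle [10] treat other functions $\psi$ in the same spirit. Laude's recent analysis of a proximal variant [8] also averages when the optimal multiplier lies on the boundary. Results without averaging are known for the quadratic penalty [12], including its versions with expanding safeguards [4, 5]. They are also known for methods in which the penalty parameter of a constraint grows as its multiplier falls [1, 2]. We know of no such result for an exponential penalty with one fixed parameter on general convex programs.

We show that Murphy's floor $L_k$ gives one. No differentiability, uniqueness, strict complementarity or second order condition is needed. For the classical penalty we also determine exactly which powers of $k$ may serve as the floor.

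Unlike [9, Theorem 2], we assume convexity, which cannot simply be dropped when $r$ is fixed. Take $f(x)=-x^{1/3}$ and $g_1(x)=|x+1|-1$, with solution $0$. Minimizers of (2) could approach $0$ only if $\lambda_1\to\infty$, by stationarity. But then $x=-1$ would eventually give a smaller value.

Call $\psi:E^1\to E^1$ a *kernel* if:

- it is convex, nondecreasing, continuously differentiable and bounded below;
- it is $C^3$ near $0$, with $\psi(0)=0$, $\psi'(0)=1$ and $\kappa=\psi''(0)>0$;
- $\psi(t)\le C_0(\psi'(t)-1)$ for $t\ge0$ and some constant $C_0$.

Both (3) and $e^t-1$ are kernels, with $C_0=1$. The second also satisfies

$$\psi'(t)\ge e^{\kappa t}\quad\text{for all }t, \tag{4}$$

a condition used in conjugate form in the theory of entropy-like proximal methods [14].

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on the iteration. Put

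$$\langle t\rangle=\min(|t|,1),\qquad A(t)=t\psi'(t)-\psi(t),\qquad \sigma(t)=\frac{A(t)}{\psi'(t)-1},\quad\sigma(0)=0 .$$

We first collect the properties of kernels that we need.

**Theorem 1.** Every kernel satisfies the following.

a) $\sigma$ is nondecreasing, $|\sigma(t)|\ge c\langle t\rangle$, $A(t)\ge c\langle t\rangle^2$, and
$$c\langle t\rangle\le |\psi'(t)-1|/\max(1,\psi'(t))\le C\langle t\rangle .$$

b) $|\psi(t)|\le C|\psi'(t)-1|$ and $\psi'(t)-1-\kappa\psi(t)\le CA(t)$.

c) $\psi'(t)\ge e^{t/C_0}$ for $t\ge0$, and $\kappa t-\log\psi'(t)\le C[\log\psi'(t)]^2$ whenever $\psi'(t)>0$.

**Proof:**

Part a: Since $A(t)=\int_0^t s\,d\psi'(s)$, the number $\sigma(t)$ is the mean of $s$ between $0$ and $t$ under the measure $d\psi'$. Hence $\sigma$ is nondecreasing. Near $0$ we have $\sigma(t)\sim t/2$ and $\psi'(t)-1\sim\kappa t$. The bounds follow by monotonicity.

Part b: Taylor's formula gives both inequalities near $0$. For negative $t$ away from $0$, the left sides are bounded and the right sides are bounded away from zero. For positive $t$ away from $0$, use the definition of a kernel and $\psi'-1=A/\sigma\le CA$.

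Part c: Integrating $\psi'\ge1+\psi/C_0$ gives $\psi'(t)\ge 1+\psi(t)/C_0\ge e^{t/C_0}$. The second inequality holds near $0$ by Taylor's formula. Elsewhere $|\log\psi'(t)|\ge c$, and the left side is at most $C|\log\psi'(t)|$. ∎

## The Algorithm

Fix a kernel and positive numbers $r$, $L$, $\alpha$. Let $L_k=Lk^{-\alpha}$. Let $U_k$ be nondecreasing with limit $+\infty$; the choice $U_k\equiv+\infty$ is allowed. Choose $\lambda_i^0$ with $L_1\le\lambda_i^0\le U_1$. For $k=1,2,\dots$:

**Step 1:** Let $x_k$ be any minimizer of (2) with $\lambda=\lambda^{k-1}$.

**Step 2:** For $i=1,\dots,m$, set

$$\gamma_i^k=\lambda_i^{k-1}\psi'(rg_i(x_k)),\qquad \lambda_i^k=\min[U_k,\max(\gamma_i^k,L_k)]. \tag{5}$$

With the kernel (3), this is the algorithm of [9] with $r$ held fixed and the multiplier index shifted by one. Define

$$\beta=\begin{cases}1,&\alpha\le1,\\ 2-\alpha,&\alpha>1\text{ and (4) holds},\\ 1-(m+1)(\alpha-1),&\text{otherwise},\end{cases}\qquad \omega_k=k^{-\beta/2}(\log k)^{2m+1/2}.$$

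**Theorem 2.** Assume

(a) $f,g_1,\dots,g_m$ are finite and convex on $E^n$;

(b) the set of optimal solutions is nonempty and bounded;

(c) some $\hat x$ has $g_i(\hat x)<0$ for all $i$;

(d) either $\alpha<1+1/(m+1)$, or (4) holds and $\alpha<2$.

Then $\beta>0$, Step 1 can always be carried out, and for all large $k$

$$\max_i g_i(x_k)\le C\omega_k,\qquad -C\omega_k\le f(x_k)-f^*\le C(\omega_k^2+L_k). \tag{6}$$

The sequences $x_k$ and $\lambda^k$ are bounded. Every limit point of $x_k$ is optimal for NLP, and every limit point of $\lambda^k$ is an optimal Lagrange multiplier.

The idea is that a small violation $t$ at iteration $k$ raises a dual value by at least $cL_kt^2$. We therefore bound the increase in a single iteration. To do so we use the last iterate as a comparison point over windows of every length, a device from the analysis of subgradient methods [13]; see [3] for recent results in fixed dimension. The main new point is that each multiplier can spoil this comparison for only a limited range of window lengths.

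The proof takes five lemmas, which use only (a)–(c). Multiplying $f$ and the $g_i$ by $r$, we may take $r=1$.

The function (2) has bounded level sets. Otherwise it would be bounded above on a ray from an optimal point. By Theorem 1c each $g_i$ would grow at most logarithmically on that ray, and $f$ would be bounded above there. These convex functions would then be nonincreasing on the ray, contrary to (b). Thus $x_k$ exists.

Write $t_i^k=g_i(x_k)$. For any $x$, the value of (2) at $x_k+\theta(x-x_k)$, $0\le\theta\le1$, is at most

$$f(x_k)+\theta[f(x)-f(x_k)]+\sum_i\lambda_i^{k-1}\psi\big(t_i^k+\theta[g_i(x)-t_i^k]\big),$$

with equality at $\theta=0$. The derivative of this expression at $\theta=0$ is therefore nonnegative. That is, $x_k$ minimizes $f+\sum_i\gamma_i^kg_i$.

Since $\lambda_i^{k-1}\in[L_k,U_k]$, the number $\lambda_i^k$ lies between $\lambda_i^{k-1}$ and $\gamma_i^k$. So $\gamma_i^k/\lambda_i^k$ is a value of $\psi'$, and $\lambda_i^k\psi$ has a tangent line of slope $\gamma_i^k$, namely

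$$\ell_i^k(y)=\gamma_i^ky+\min_v[\lambda_i^k\psi(v)-\gamma_i^kv].$$

We have $\ell_i^k(y)\le\lambda_i^k\psi(y)$ and $\ell_i^k(y)\le\gamma_i^ky$, with equality in the latter if $\lambda_i^k=\gamma_i^k$. Our dual value is

$$z_k=f(x_k)+\sum_i\ell_i^k(t_i^k)=\min_x\Big[f(x)+\sum_i\ell_i^k(g_i(x))\Big]. \tag{7}$$

For $k\ge2$ put $\delta_k=z_k-z_{k-1}$ and $q_i^k=\ell_i^k(t_i^k)-\ell_i^{k-1}(t_i^k)$. By (7), $\delta_k\ge\sum_iq_i^k$. When one constraint and one step are under discussion, we drop $i$ and write

$$a=\lambda_i^{k-1},\quad b=\lambda_i^k,\quad\gamma=\gamma_i^k,\quad t=t_i^k,\quad q=q_i^k .$$

**Lemma 1.** We have

$$q\ \ge\ \ell^k(t)-a\psi(t)\ \ge\ (b-a)\sigma(t)\ \ge\ c|b-a|\langle t\rangle\ \ge\ c\frac{(b-a)^2}{\max(a,b)}. \tag{8}$$

The $z_k$ increase to a limit $z_\infty\le f^*$, the $\lambda^k$ are bounded, and $b=\max(\gamma,L_k)$ for all large $k$.

**Proof:** The first inequality holds because $\ell^{k-1}\le a\psi$. The function

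$$H(w)=\gamma t+\min_v[w\psi(v)-\gamma v]-a\psi(t)$$

is concave between $a$ and $\gamma$, with $H(a)=0$ and $H(\gamma)=aA(t)$. Hence $H(b)\ge(b-a)\sigma(t)$, which is the second inequality. The other two follow from Theorem 1a, since $b$ lies between $a$ and $a\psi'(t)$.

Thus $z_k$ is nondecreasing. By (7),

$$z_k\le f(x)+\sum_i\lambda_i^k\psi(g_i(x))\quad\text{for all }x. \tag{9}$$

An optimal $x$ gives $z_k\le f^*$, and $x=\hat x$ bounds $\lambda^k$. So the upper bound $U_k$ is eventually inactive. ∎

From now on $k$ is large. Choose $\tau$ between $0$ and $t$ with $a\psi'(\tau)=b$, taking $\tau=t$ when $b=\gamma$. Then $t\le\tau$.

Call a step *irregular* for a constraint if $a=L_{k-1}$ and $t<0$, and *regular* otherwise. In an irregular step $L_k\le b\le a=L_{k-1}$. In a regular step $\ell^{k-1}(t)\le\gamma^{k-1}t\le at$, so

$$q\ge(b-a)\sigma(t)+a[\psi(t)-t]\ge aA(\tau)+a[\psi(\tau)-\tau]=(b-a)\tau .$$

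Consequently, for small $\eta>0$,

$$q\ge(1-C\eta)\frac{(b-a)^2}{\kappa a}\quad\text{in every regular step with }|b-a|\le\eta a. \tag{10}$$

**Lemma 2.** For large $k$,

$$\sum_i\lambda_i^{k-1}|\psi(t_i^k)|\le C(\sqrt{\delta_k}+L_k),\qquad z_\infty-z_k\le C(k^{-1}+L_k). \tag{11}$$

**Proof:** By Theorem 1b, $a|\psi(t)|\le C|\gamma-a|\le C(|b-a|+L_k)$. By (8) and boundedness, $|b-a|\le C\sqrt{\delta_k}$. This proves the first bound.

For each large $k$, some limit point $\mu$ of the multipliers satisfies $\mu\le2\lambda^{k-1}$ componentwise. Otherwise we could take a convergent subsequence of exceptional vectors $\lambda^{k-1}$, and its limit would give a contradiction. Pass to the limit $\mu$ in (9), put $x=x_k$, and use (8). With $G_k=z_\infty-z_k$ we obtain

$$G_k\le\sum_i(\mu_i-\lambda_i^{k-1})\psi(t_i^k)\le C_1\big(\sqrt{G_{k-1}-G_k}+L_k\big).$$

If $G_k\le2C_1L_{\lfloor k/2\rfloor}$ we are done. Otherwise $G_j^2\le4C_1^2(G_{j-1}-G_j)$ for $k/2<j\le k$. Then $1/G_j-1/G_{j-1}$ is at least $1/(8C_1^2)$ if $G_{j-1}\le2G_j$, and at least $1/(2G_1)$ if not. Summing gives $G_k\le C/k$. ∎

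Now fix a large $K$, and let $\mu=\lambda^K$ and $N=\log K$. Let $R=N$ if (4) holds, and $R=\max(N,K^{\alpha-1})$ otherwise. For integers $1\le s\le K/2$ put

$$\Delta(s)=z_K-z_{K-s},\qquad\Phi(s)=\sum_{p=1}^s\Delta(p),\qquad Q_i=\sum_{k=K-s+1}^Kq_i^k .$$

Then $\Phi(1)=\delta_K$ and $\sum_iQ_i\le\Delta(s)$. Let $D(v,w)=v\log(v/w)-v+w$. The constants below are independent of $K$ and $s$.

**Lemma 3.** We have

$$\kappa\Phi(s)\le\sum_i\big[D(\mu_i,\lambda_i^{K-s})+W_i\big]+C\Delta(s)+Cs^2L_K/K, \tag{12}$$

where $W_i\le CR\mu_i$ and $W_i\le CQ_i\mu_i/\min_{K-s\le k\le K}\lambda_i^k$.

**Proof:** Fix $i$ and a step $k$ with $K-s<k\le K$. Let $u=\log(b/a)$. We have

$$\ell^K(t)\le L_K\psi(t)+(\mu-L_K)t .$$

Indeed, either $\mu=L_K$, or $\ell^K(t)=\mu t$ and we use $t\le\psi(t)$. Also $\ell^k(t)\ge a\psi(t)$ and $D(\mu,a)-D(\mu,b)=\mu u-(b-a)$. Hence

$$\begin{aligned}\kappa[\ell^K(t)-\ell^k(t)]\le{}&D(\mu,a)-D(\mu,b)+(\mu-L_K)(\kappa t-u)\\&+L_K(e^u-1-u)+(a-L_K)(e^u-1-\kappa\psi(t)).\end{aligned} \tag{13}$$

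Since $u\ge1-e^{-u}$ and $L_K\le\min(a,b)$, (8) gives

$$L_K(e^u-1-u)\le L_K(b-a)^2/(ab)\le Cq .$$

If $b=\gamma$, the last term of (13) is at most $CaA(t)\le Cq$ by Theorem 1b. If $b=L_k>\gamma$, then $t<0$ and $u\le0$, and that term is at most

$$C(a-L_K)\langle t\rangle\le Cq+C(L_k-L_K).$$

Here $L_k-L_K\le CsL_K/K$.

By (7), $z_K-z_k\le\sum_i[\ell_i^K(t_i^k)-\ell_i^k(t_i^k)]$. Summing (13) over $i$ and $k$ therefore gives (12), where $W_i$ is the sum over $k$ of $\mu\max(\kappa t-u,0)$.

Under (4), $W_i=0$, because $e^u\ge\psi'(t)$. In general, Theorem 1c and (8) give

$$\kappa t-u\le\kappa\tau-u\le Cu^2\le C\frac{(b-a)^2}{ab}\le\frac{Cq}{\min(a,b)}.$$

This proves the second bound on $W_i$. The first follows because $Q_i/L_K\le C(1+K^{\alpha-1})$ by (11). ∎

**Lemma 4.** Suppose $\Phi(s)\ge Ns^2L_K/K$, and suppose each $i$ satisfies either $\mu_i\ge N^2\Phi(s)$ or $\mu_i\le\Phi(s)/(NR)$. Then

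$$\Phi(s)\le(1+C/N)(s/2+C)\,\Delta(s). \tag{14}$$

**Proof:** We may assume $s\Delta(s)\le2\Phi(s)$. Fix $i$ and write $y_k=(\lambda_i^k)^{1/2}$.

*Case 1: $\mu\ge N^2\Phi(s)$.* By (8), $(y_k-y_{k-1})^2\le Cq$. So the total variation of $y_k$ on the window is at most $C\sqrt{sQ_i}\le C\sqrt\mu/N$. Hence $\lambda^k=\mu(1+O(1/N))$ throughout the window, and $W_i\le CQ_i$.

The irregular steps move the multiplier by at most $L_{K-s}-L_K$ in total. Applying (10) and the Cauchy–Schwarz inequality to the regular steps gives

$$|\mu-\lambda^{K-s}|\le[(1+C/N)\kappa\mu sQ_i]^{1/2}+CsL_K/K .$$

Now use $D(v,w)\le(v-w)^2/(2\min(v,w))$, the inequality $(v+w)^2\le(1+1/N)v^2+(1+N)w^2$, and $\mu\ge L_K$. We obtain

$$D(\mu,\lambda^{K-s})+W_i\le(1+C/N)\kappa sQ_i/2+CQ_i+Cs^2L_K/K. \tag{15}$$

*Case 2: $\mu\le\Phi(s)/(NR)$.* By (10) we can fix $\eta>0$ so that every regular step with $(1-\eta)a\le b\le a$ has $q\ge(3/\kappa)(\sqrt a-\sqrt b)^2$. Let $p$ be the first index from $K-s$ onward such that $p=K$ or $\lambda^{p+1}<(1-\eta)\lambda^p$. By (8), $\lambda^p\le\mu+CQ_i$. Adding the decreases of $y_k$ up to index $p$ gives

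$$y_{K-s}\le y_p+\sqrt{\kappa sQ_i/3}+\sqrt{L_{K-s}},$$

where the last term covers the irregular steps. Since $L_{K-s}\le C\mu$, squaring yields $\lambda^{K-s}\le\kappa sQ_i/2+C(Q_i+\mu)$. Also $\log(\mu/\lambda^{K-s})\le CN$, by the floor and boundedness. Therefore

$$D(\mu,\lambda^{K-s})+W_i\le\kappa sQ_i/2+CQ_i+CR\mu. \tag{16}$$

By hypothesis, the last terms of (12), (15) and (16) are at most $C\Phi(s)/N$. Substituting (15) and (16) in (12) proves (14). ∎

**Lemma 5.** For large $K$,

$$\delta_K\le CN(RN^3)^m\,(K^{-2}+L_K/K). \tag{17}$$

**Proof:** We may assume $\Phi(1)\ge NL_K/K$. Let $\bar s\le K/2$ be the largest integer such that $\Phi(s)\ge Ns^2L_K/K$ for all $s\le\bar s$.

Since $\Delta$ is nondecreasing, so is $\Phi(s)/s$, and for $2\le s\le\bar s$

$$\log\Phi(s)-\log\Phi(s-1)\ge\Delta(s)/\Phi(s)\ge1/s .$$

Lemma 4 improves the lower bound to $2/s-C/(Ns)-C/s^2$ unless

$$\mu_i/N^2<\Phi(s)<NR\mu_i\quad\text{for some }i .$$

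For a given $i$, any two such values of $s$ have ratio at most $RN^3$, because $\Phi(s)/s$ is nondecreasing. So the sum of $1/s$ over all exceptional $s$ is at most $m[1+\log(RN^3)]$. Summing over $s$ gives

$$\Phi(1)\le C(RN^3)^m\,\Phi(\bar s)/\bar s^{\,2}.$$

If $\bar s=\lfloor K/2\rfloor$, then $\Phi(\bar s)/\bar s^{\,2}\le\Delta(\bar s)/\bar s\le C(K^{-2}+L_K/K)$ by (11). Otherwise $\Phi(\bar s)\le\Phi(\bar s+1)<4N\bar s^{\,2}L_K/K$. Either case gives (17). ∎

**Proof of Theorem 2:** Assumption (d) gives $\beta>0$, and (17) gives $\delta_k\le CL_k\omega_k^2$.

If $t=t_i^k>0$, then $b=\gamma$, and (8) gives $\delta_k\ge aA(t)\ge cL_k\langle t\rangle^2$. Since $\omega_k\to0$, it follows that $t\le C\omega_k$.

By (7) and (8),

$$f(x_k)+\sum_i\lambda_i^{k-1}\psi(t_i^k)\le z_k\le f^*. \tag{18}$$

So (11) gives $f(x_k)-f^*\le C(\omega_k\sqrt{L_k}+L_k)\le C(\omega_k^2+L_k)$. By (c) there is $\lambda^*\ge0$ with $f+\sum_i\lambda_i^*g_i\ge f^*$ on $E^n$ [11, Theorem 28.2]. This gives $f(x_k)-f^*\ge-C\omega_k$ and completes (6).

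The convex function $\max(f-f^*,g_1,\dots,g_m)$ has a nonempty bounded level set, so all its level sets are bounded [11, Corollary 8.7.1]. By (6), $x_k$ is therefore bounded and its limit points are optimal.

Finally, $z_k\to f^*$ by (6), (11) and (18). We also have $f+\sum_i\gamma_i^kg_i\ge z_k$ by (7), and $0\le\lambda_i^k-\gamma_i^k\le L_k$. Hence every limit point $\bar\lambda$ satisfies $f+\sum_i\bar\lambda_ig_i\ge f^*$, and is an optimal multiplier. ∎

## Convergence Rate Results

For $1/2\le\alpha\le1$ and every kernel, (6) bounds both the violation and the objective error by $k^{-1/2}$, up to logarithms. We now prove lower bounds on the violation.

In this section $U_k\equiv+\infty$, and again we may take $r=1$. Fix $\varepsilon_0\in(0,1)$ such that $\psi$ is $C^3$, $\psi''>0$ and $1/2\le\psi'\le2$ on a neighborhood of $[-\varepsilon_0,\varepsilon_0]$. The next lemma is the usual construction of a convex function from prescribed subgradients; compare [11, Section 24].

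**Lemma 6.** Let $t^k\in[-\varepsilon_0,\varepsilon_0]^m$, and generate $\gamma^k,\lambda^k$ by (5) with $t_i^k$ in place of $g_i(x_k)$. Suppose that $\gamma^k$ is bounded and that there are numbers $d_k$ with

$$S(l,k):=d_l+t^l\cdot(\gamma^k-\gamma^l)-d_k\ge0\quad\text{for all }l,k. \tag{19}$$

Then some program in $E^m$ with a compact feasible region satisfies (a)–(c), has $x_k=t^k$ as the unique minimizer in Step 1, and has $g_i(x_k)=t_i^k$.

**Proof:** Take $f(x)=\sup_k(d_k-\gamma^k\cdot x)$ and $g_i(x)=|x_i+1|-1$. By (19), the supremum at $x=t^l$ is attained at $k=l$. So $f$ is a finite Lipschitz convex function, and $-\gamma^l$ is a subgradient at $t^l$. Near $t^l$ we have $g_i(x)=x_i$. Thus (2) with $\lambda=\lambda^{l-1}$ has the subgradient $0$ at $t^l$ and is strictly convex nearby. ∎

**Theorem 3.** Let $0<\alpha<2$. For every kernel and all $r,L>0$, there are a program with two constraints satisfying (a)–(c) and a starting multiplier such that

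$$g_2(x_k)\ge c\,k^{\alpha/2-1}(\log k)^{-2}\quad\text{for infinitely many }k .$$

Thus the exponent of $k$ in the first bound of (6) is best possible for $\alpha=1$ and, under (4), for $1\le\alpha<2$.

**Proof:** Define $\nu=\nu(k)$ by $2^\nu\le k<2^{\nu+1}$. Put $s_\nu=\varepsilon_02^{-\nu-1}(\nu+1)^{-2}$ and $w_\nu=2^{\alpha\nu/2}s_\nu$. Let

$$t^k=(\tfrac32s_\nu,\ w_\nu)\ \text{ if }k=2^\nu,\qquad t^k=(s_\nu,\,-w_\nu)\ \text{ otherwise}.$$

Start from $\lambda^0=(M,L)$ with $M\ge L$. The constants below do not depend on $M$.

Since $\sum_kt_1^k<\infty$, the sequence $\gamma_1^k$ is bounded. Also $\gamma_1^{p+1}-\gamma_1^p\ge cMs_{\nu(p)}$.

The ratio $\rho_k=\lambda_2^k/L_k$ obeys $\rho_k=\max(1,\rho_{k-1}\psi'(t_2^k)L_{k-1}/L_k)$. Because $2^\nu w_\nu\to\infty$, for large $\nu$ the factor multiplying $\rho_{k-1}$ is at most $e^{Cw_\nu}$ at $k=2^\nu$. It is at most $e^{-cw_\nu}$ at the next $2^\nu-1$ steps. So $\rho_k$ is bounded, and

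$$|\gamma_2^{p+1}-\gamma_2^p|\le|\gamma_2^{p+1}-\lambda_2^p|+|\gamma_2^p-\lambda_2^{p-1}|\le C2^{-\alpha\nu(p)}w_{\nu(p)} .$$

Let $j<j'$ with $j\le p+1$. If $t^j\ne t^{j'}$, then $t_1^j-t_1^{j'}\ge s_{\nu(j)}/4$ and $|t_2^j-t_2^{j'}|\le2w_{\nu(j)}$. Since $\nu(j)\le\nu(p)+1$,

$$(t^j-t^{j'})\cdot(\gamma^{p+1}-\gamma^p)\ge(cM-C)s_{\nu(j)}s_{\nu(p)}\ge0 \tag{20}$$

for $M$ large. If $t^j=t^{j'}$, the left side is zero.

Put $\bar t^{\,p}=(t^p+t^{p+1})/2$, $d_1=0$, and $d_{p+1}-d_p=\bar t^{\,p}\cdot(\gamma^{p+1}-\gamma^p)$. Then

$$S(l,k)=\begin{cases}\sum_{p=l}^{k-1}(t^l-\bar t^{\,p})\cdot(\gamma^{p+1}-\gamma^p),&l<k,\\[2pt] \sum_{p=k}^{l-1}(\bar t^{\,p}-t^l)\cdot(\gamma^{p+1}-\gamma^p),&l>k.\end{cases}$$

Every term is nonnegative by (20). Lemma 6 applies, and $g_2(x_k)=w_\nu$ at $k=2^\nu$. ∎

At $\alpha=2$ this construction gives violations that still tend to zero. A third constraint removes the logarithmic loss.

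**Theorem 4.** Let $\alpha\ge2$. For every kernel and all $r,L>0$, there are a program with three constraints satisfying (a)–(c) and a starting multiplier such that $x_k$ has an infeasible limit point.

Consequently, under (4), limit points are optimal for all programs satisfying (a)–(c) and all starting multipliers if and only if $\alpha<2$.

**Proof:** We first construct two-dimensional data satisfying (19), with infinitely many *special* steps $k$ for which

$$S(l,k)\ge L/(8\kappa k^2)\quad\text{for all }l\ne k. \tag{21}$$

*The path.* Put $F_\nu=eL\nu^{-8}$ and $\Lambda_\nu=\nu^4$. Starting at $P_0=\lambda^0=(M,L)$, with $M\ge L$, the multipliers pass through points $P_1,P_2,\dots$. Phase $j$ leads from $P_{j-1}$ to $P_j$, and cycle $\nu=1,2,\dots$ consists of four phases. Each of the four multiplies the first coordinate by $\exp(\nu^{-2})$. In these phases the second coordinate successively

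- rises from $F_\nu e^{-\Lambda_\nu}$ to $F_\nu$,
- rests,
- falls to $F_{\nu+1}e^{-\Lambda_{\nu+1}}$,
- rests.

Phase $j$ has $T_j$ steps with $t^k=v^j$, then one with $t^k=v^j/2$, then one with $t^k=v^j/4$. The vector $v^j$ solves

$$\psi'(v_i^j)^{T_j}\,\psi'(v_i^j/2)\,\psi'(v_i^j/4)=P_{j,i}/P_{j-1,i},\qquad i=1,2 .$$

A solution exists for large $T_j$, and $\kappa T_jv_i^j\to\log(P_{j,i}/P_{j-1,i})$ as $T_j\to\infty$. The special steps are the next-to-last steps of the rising phases.

We choose $T_1,T_2,\dots$ in turn, each large enough for the finitely many requirements placed on it below. In particular, each falling phase begins so late that the floor is already below its final level. The floor then never alters these two coordinates, and $\gamma^k$ is bounded.

For $M$ large, every $k$ after phase $j$ satisfies

$$v^j\cdot(\gamma^k-P_j)\ge\tfrac12v_1^j(\gamma_1^k-P_{j,1}). \tag{22}$$

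This is clear if phase $j$ is a rest, or if $k$ lies in the rest following phase $j$. In the remaining case, with phase $j$ in cycle $\nu$,

$$\gamma_1^k-P_{j,1}\ge M\nu^{-2},\qquad|\gamma_2^k-P_{j,2}|\le F_\nu,\qquad|v_2^j|\le C\nu^6v_1^j,$$

where $C$ is absolute once $T_j$ is large. So $M\ge2CeL$ suffices.

*The values.* Let $V_j$ be the minimum of three affine functions with gradients $v^j$, $v^j/2$, $v^j/4$. The first agrees with $V_{j-1}$ at $P_{j-1}$, where $V_0=0$. The first two agree at the $T_j$-th point of the phase, and the last two agree at $P_j$. Put $d_k=V_j(\gamma^k)$ for $k$ in phase $j$.

Within a phase, $v^j\cdot\gamma^k$ increases strictly. So the $d_k$ increase strictly, and the affine function with gradient $t^k$ attains the minimum at $\gamma^k$. In particular, $S(l,k)\ge V_{j'}(\gamma^k)-d_k$ when $l$ lies in phase $j'$. Let $k$ lie in phase $j$. There are three cases.

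(i) $j'=j$. Then (19) is immediate. Suppose $k$ is special. As $T_j\to\infty$,

$$T_j^2v_2^j(\gamma_2^k-\gamma_2^{k-1})\to\frac{F_\nu\Lambda_\nu^2}{2\kappa},\qquad T_j^2v_2^j(\gamma_2^{k+1}-\gamma_2^k)\to\frac{F_\nu\Lambda_\nu^2}{4\kappa}.$$

Since $F_\nu\Lambda_\nu^2=eL$ and $T_j\le k$, both $v^j\cdot(\gamma^k-\gamma^{k-1})$ and $v^j\cdot(\gamma^{k+1}-\gamma^k)$ exceed $L/(2\kappa k^2)$ for large $T_j$. At $\gamma^k$ the other two affine functions exceed $d_k$ by one half of the first quantity and one quarter of the second. This proves (21). It also shows that $d_{k+1}-d_k\ge L/(4\kappa k^2)$.

(ii) $j'>j$. If $\gamma^k=P_{j'-1}$, then $V_{j'}(\gamma^k)=d_k$. Otherwise $V_{j'}(P_{j'-1})\ge d_{k+1}$. Since $V_{j'}$ has Lipschitz constant $|v^{j'}|$, a large $T_{j'}$ gives $V_{j'}(\gamma^k)\ge(d_k+d_{k+1})/2$ for all these finitely many $k$. This proves (19) and (21).

(iii) $j'<j$. By (22),

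$$V_{j'}(\gamma^k)\ge V_{j'}(P_{j'})+\tfrac18v_1^{j'}(\gamma_1^k-P_{j',1}).$$

Every step $p$ of phase $j$ has

$$d_p-d_{p-1}\le v^j\cdot(\gamma^p-\gamma^{p-1})\le C_j|v^j|(\gamma_1^p-\gamma_1^{p-1}),$$

with $C_j$ independent of large $T_j$. For every $j\geq2$ we require $C_j|v^j|\le\frac1{16}\min_{h<j}v_1^h$. Summing over the steps after phase $j'$ then gives

$$V_{j'}(\gamma^k)-d_k\ge\tfrac1{16}v_1^{j'}(\gamma_1^k-P_{j',1}).$$

This proves (19). At a special step the right side stays bounded away from zero as $T_j\to\infty$, so (21) holds for large $T_j$.

*The third constraint.* Let $\varepsilon=\min(\varepsilon_0,1/(64\kappa))$ and $\lambda_3^0=L$. Put $t_3^k=\varepsilon$ at special steps and $t_3^k=-\varepsilon$ at all others. Between special steps the third multiplier decays geometrically until it reaches the floor. So if the $T_j$ are large, each special step has $\lambda_3^{k-1}=L_{k-1}$ and $\gamma_3^k\le4L_k\le4L/k^2$.

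Replace $d_k$ by $d_k+\gamma_3^kt_3^k$. For the three-dimensional data, $S(l,k)$ changes by $\gamma_3^k(t_3^l-t_3^k)$. This is negative only when $k$ is special and $l$ is not, and it is then at least $-8\varepsilon L/k^2$. By (21), condition (19) survives.

Lemma 6 now gives a program with bounded $x_k$ and $g_3(x_k)=\varepsilon$ infinitely often. The last assertion of the theorem follows from this and Theorem 2. ∎

## Conclusion

On convex programs satisfying (a)–(c), Murphy's algorithm does not need an increasing penalty parameter. The floor $L/k$, for example, works for every such program and every fixed $r$, and the trial solutions need no averaging. For the classical exponential penalty, the floors $Lk^{-\alpha}$ that always work are exactly those with $\alpha<2$.

Two limitations remain. Murphy's kernel does not satisfy (4), and for it we have not settled the range $1+1/(m+1)\le\alpha<2$. Also, Theorem 2 gives convergence to the set of optimal solutions. It does not assert convergence to a single point when that set has more than one element.
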